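# A staircase of efficiency bounds for constant coefficients in varying-coefficient mixtures of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a varying-coefficient mixture of experts, a constant subgroup-specific association can be estimated at the parametric rate while the subgroup composition changes smoothly. We ask what it costs when the composition, or any other set of coefficients, is only Hölder continuous with exponent $s$. We assume a scalar index, bounded covariates whose law is Lipschitz in the index, and identifiability and rank conditions. The rate then remains $n^{-1/2}$, but the exact local minimax variance is a step function of $s$. It equals the classical efficiency bound for $s>1/4$. For $1/(2k+2)<s<1/(2k)$, it is the inverse of the information left after projecting out the derivatives of the density, up to order $k$, in the irregular coefficients. A weighted average of bias-corrected local estimates attains every step. For two distinct Gaussian experts and a logistic gate with nonzero slope, we verify the conditions at every order. If only the gate is irregular, the variance stays bounded as $s\to0$. If one covariate enters both the gate and the expert of interest, and both intercepts are irregular, the variance grows at least exponentially in $1/s$.

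## 1. Introduction

The proportions of cell subtypes in a tissue change during development, and such changes can distort the association between two genes. The varying-coefficient mixture-of-experts (VCMoE) model of Zhao, Greenwood and Zhang (2026) separates the two effects by letting both the gate and the experts depend on developmental time. It extends the model of Huang et al. (2018) by allowing covariates in the gate. Following Zhang et al. (2002), its authors estimate a constant coefficient by averaging local fits. Their Theorem 3 gives the rate $n^{-1/2}$ when the other coefficients are twice differentiable.

Composition need not be that regular, since subtypes may be produced in bursts. We therefore ask how irregularly it can change before information about a subgroup-specific association is lost, and how much is lost after that.

For smooth nuisance functions, the efficiency bound and estimators attaining it are well understood (Severini and Wong, 1992; Cheng et al., 2009). Without enough smoothness, such bounds can be unattainable (Ritov and Bickel, 1990). The exponent $1/4$ is a familiar threshold for quadratic-type functionals (Robins et al., 2009) and for a variance in the presence of a rough mean (Wang et al., 2008; Shen et al., 2020; see Aronow and Lopatto, 2026, for rough designs). In those problems, however, it is the rate that deteriorates below the threshold. They do not describe a model in which the rate survives and the best variance changes.

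The closest methods are the projected scores of Small and McLeish (1989) and Waterman and Lindsay (1996), and the higher-order orthogonal scores of Mackey et al. (2018) and Bonhomme et al. (2024). The usual guarantee for a score of order $k$ requires a nuisance error of $o(n^{-1/(2k+2)})$. At the Hölder rate $n^{-s/(2s+1)}$, this means $s>1/(2k)$. In the range $1/(2k+2)<s<1/(2k)$, that guarantee calls for order $k+1$, and it does not say whether the resulting loss of information is necessary. We show that the loss at order $k$ is necessary and that no further loss is.

The article makes three contributions.

1. We prove a lower bound, valid for all estimators, that gains one order of projection at each of $s=1/4,1/6,1/8,\dots$
2. We attain this bound, including its constant, without knowing the design distribution. To our knowledge, such a staircase of exact minimax variances has not been established in any varying-coefficient likelihood model.
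3. For Gaussian experts, we show that covariate-dependent gating produces large steps, and in one natural configuration infinitely many.

Section 2 sets out the model. Section 3 gives the estimator and the main theorems, and Section 4 applies them to Gaussian experts. Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Varying-coefficient mixture of experts with rough coefficients

We observe independent copies $(U_i,W_i,Y_i)$, $i=1,\dots,n$, of $(U,W,Y)$. The index $U$ has density $f$ on $[0,1]$. The vector $W$ collects the gating covariates $x$ and the expert covariates $z$. It takes values in a compact set and has law $Q_u$ given $U=u$. Given $U=u$ and $W=w$, the response has density $p(y\mid w;\theta(u))$, where

$$
p(y\mid w;\theta)=\sum_{c=1}^C\pi_c(x;\beta)\,\phi(y\mid z;\alpha_c,\delta_c). \tag{1}
$$

The gate is a softmax. The experts are Gaussian, binomial, Poisson or negative-binomial regressions with the usual links. The vector $\theta$ lists the unknown coefficients. It lies in a compact rectangle $\Theta$, contained in the interior of a compact rectangle $\Theta^+$ of admissible values.

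Write $\theta=(\psi,\zeta,\eta)$ and $\xi=(\psi,\zeta)$. The scalar $\psi$ is the constant coefficient of interest. We call the coordinates of $\zeta$ *smooth* and those of $\eta\in\mathbb R^q$ *rough*; $\zeta$ may be absent. Fix $M>0$. For $0<s\le1$ and $L>0$, let $\mathcal F(s,L)$ be the set of functions $\theta:[0,1]\to\Theta$ with $\psi$ constant and

$$
|\zeta(u)-\zeta(v)|\le M|u-v|,\qquad |\eta(u)-\eta(v)|\le M|u-v|+L|u-v|^s .
$$

Let $\theta_0$ have constant $\psi$-coordinate, values in the interior of $\Theta$, and Lipschitz constant less than $M$. The local minimax variance at $\theta_0$ is

$$
\mathcal R_-(s,L)=\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{\theta\in\mathcal F(s,L),\ \|\theta-\theta_0\|_\infty\le\varepsilon} n\,E_\theta(\hat\psi-\psi)^2 .
$$

Define $\mathcal R_+$ in the same way with $\limsup$.

Let $S_\theta=\partial_\theta p/p$ be the score, with subvectors $S_\psi,S_\zeta,S_\xi,S_\eta$. For a multi-index $a$, let $B_a=\partial_\eta^ap/p$ be the higher-order score of Bhattacharyya (1946). For a parameter value $\theta$ and a covariate law $Q$, put

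$$
I_k(\theta,Q)=\min_{b,\,(c_a)}E_{\theta,Q}\Big(S_\psi-b^\top S_\zeta-\sum_{1\le|a|\le k}c_aB_a\Big)^2 .
$$

For a coefficient function $\theta(\cdot)$, put

$$
\mathcal I_k(\theta)=\int_0^1 I_k(\theta(u),Q_u)f(u)\,du .
$$

Then $\mathcal I_1\ge\mathcal I_2\ge\cdots$, and $1/\mathcal I_1$ is the classical efficiency bound.

We use the following regularity conditions.

**(RC 1)** The density $f$ is bounded above and away from zero. The map $u\mapsto Q_u$ is Lipschitz in total variation and takes values in a weakly compact set $\mathcal Q$.

**(RC 2)** For each $Q\in\mathcal Q$, distinct values $\theta\in\Theta^+$ give distinct laws of $(W,Y)$.

**(RC 3), at order $k$.** There is a subvector $B$ of $(B_a)_{1\le|a|\le k}$, containing $S_\eta$, with two properties.

- Each $B_a$ with $1\le|a|\le k$ is a linear combination of the entries of $B$. The coefficients are bounded functions of $\theta\in\Theta^+$ alone.
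- The vector $G=(S_\xi^\top,B^\top)^\top$ has a nonsingular covariance matrix $\Sigma(\theta,Q)$ on $\Theta\times\mathcal Q$.

Condition (RC 2) fixes the component labels. Under (RC 3), $1/I_k=(\Sigma^{-1})_{11}$. Throughout, $K$ denotes a constant that may change from line to line.

## 3. Estimation

Between neighbouring observations, $\eta$ can fluctuate by about $n^{-s}$. The $j$th moment of these fluctuations changes the density by about $n^{-js}$, in the directions $B_a$ with $|a|=j$. When $js<1/2$, this exceeds the effect of a root-$n$ change in $\psi$.

We therefore build a local functional that is insensitive to the first $k$ moments. We estimate it with very little bias in bins of about $\log n$ observations, and then average over the bins.

### 3.1. Local estimator

Fix $k$ and put $r=4k+4$. Map each observation to the following function of $\theta\in\Theta^+$:

$$
T=\big(\log p(Y\mid W;\cdot),\ G(W,Y;\cdot),\ \Sigma(\cdot,W)\big),\qquad \Sigma(\theta,w)=E_\theta(GG^\top\mid W=w).
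$$

We regard $T$ as an element of a Sobolev Hilbert space $\mathbb H$ on $\Theta^+$, of order high enough to embed in $C^{r+3}$. Let $\tau(\theta,Q)=E_{\theta,Q}T$, and let $\mathcal K$ be the set of these means over $\Theta\times\mathcal Q$.

For $\tau=(\tau_1,\tau_2,\tau_3)$ near $\mathcal K$, let $\tilde\theta=(\tilde\xi,\tilde\eta)$ maximize $\tau_1$. Then solve

$$
\tau_2(\xi,\tilde\eta)-\tau_3(\xi,\tilde\eta)\begin{pmatrix}0\\ c\end{pmatrix}=0 \tag{2}
$$

for $(\xi,c)$ near $(\tilde\xi,0)$, where $c$ has the dimension of $B$. Let $\Psi(\tau)$ be the $\psi$-coordinate of the solution, and put $\omega(\tau)=1/\{\tau_3(\tilde\theta)^{-1}\}_{11}$.

Equation (2) fits the local mixture $p(1+c^\top B)$ of Marriott (2002) by moments. Eliminating $c$ gives a projected score equation of the Waterman–Lindsay type. Lemma 1 in Section S3 extends $\Psi$ and $\omega$ to all of $\mathbb H$, and we use those extensions.

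Set aside $\lfloor\sqrt n\rfloor$ observations as a pilot sample. For $m\ge4r$, divide $[0,1]$ into $\lfloor n/m\rfloor$ equal bins, with midpoints $u_b$. Let $\hat\tau_b$ be the average of $T$ over the pilot observations within $n^{-1/4}$ of $u_b$, or zero if there are none. Let $N_b$ be the number of remaining observations in bin $b$. If $N_b\ge r$, define

$$
\hat\psi_b=\sum_{j=0}^r\frac1{j!}\ \operatorname{ave}\ D^j\Psi(\hat\tau_b)\,[T_{i_1}-\hat\tau_b,\dots,T_{i_j}-\hat\tau_b], \tag{3}
$$

where the average is over $j$-tuples of distinct non-pilot observations in the bin. Unbiased estimation of a Taylor polynomial is a standard device in functional estimation (Nemirovski, 2000; Robins et al., 2008).

### 3.2. Estimation of the constant coefficient

With sums taken over the bins that have $N_b\ge r$, put

$$
\hat\psi=\frac1{D_n}\sum_bN_b\,\omega(\hat\tau_b)\,\hat\psi_b,\qquad D_n=\sum_bN_b\,\omega(\hat\tau_b). \tag{4}
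$$

This estimator requires no knowledge of $f$, $Q_u$ or $\theta_0$.

### 3.3. Asymptotic properties

The lower bound needs neither identifiability nor a rank condition. It holds even when $f$ and $Q_u$ are known. We use the convention $1/0=\infty$.

**Theorem 1.** *Assume (RC 1). If $k=1$ or $ks<1/2$, then for every $L>0$,*

$$
\mathcal R_-(s,L)\ge1/\mathcal I_k(\theta_0).
$$

*If $ks=1/2$, the same bound holds in the limit $L\to\infty$.*

**Theorem 2.** *Assume (RC 1), (RC 2) and (RC 3) at order $k$.*

*(a) If $(k+1)s>1/2$ and $m=4r+\lceil\log n\rceil$, then, uniformly over $\theta\in\mathcal F(s,L)$,*

$$
nE_\theta(\hat\psi-\psi)^2-1/\mathcal I_k(\theta)\to0,\qquad D_n^{1/2}(\hat\psi-\psi)\xrightarrow{D}N(0,1).
$$

*(b) If $(k+1)s=1/2$, $L\le1$ and $m=4r\lceil L^{-(k+1)}\rceil$, then*

$$
\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal F(s,L)}\big\{nE_\theta(\hat\psi-\psi)^2-1/\mathcal I_k(\theta)\big\}\le KL^{k+1},
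$$

*where $K$ does not depend on $L$.*

Part (a) gives Wald intervals that are asymptotically valid uniformly over the class. The two theorems together yield the main result.

**Theorem 3.** *Assume (RC 1), (RC 2) and (RC 3) at order $k$. Suppose that $k=1$ and $s>1/4$, or that $k\ge2$ and $1/(2k+2)<s<1/(2k)$. Then, for every $L>0$,*

$$
\mathcal R_-(s,L)=\mathcal R_+(s,L)=\frac1{\mathcal I_k(\theta_0)} .
$$

*Suppose instead that $s=1/(2k+2)$ and that (RC 3) also holds at order $k+1$. Then $\mathcal R_-$ and $\mathcal R_+$ both tend to $1/\mathcal I_k(\theta_0)$ as $L\to0$, and both tend to $1/\mathcal I_{k+1}(\theta_0)$ as $L\to\infty$.*

The Hölder constant is thus irrelevant between the critical exponents. At a critical exponent, it carries the bound from one step to the next.

## 4. Application to Gaussian experts

Consider

$$
p=\pi\,N(y;\alpha_{10}+\alpha_{11}Z,\delta_1)+(1-\pi)\,N(y;\alpha_{20}+\alpha_{21}Z,\delta_2),\qquad \pi=\operatorname{expit}(\beta_0+\beta_1X), \tag{5}
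$$

where $\delta_c$ is a variance. The target is $\psi=\alpha_{11}$, the association within the first subgroup. We make three assumptions.

- Either every $Q\in\mathcal Q$ gives $(X,Z)$ a density on $\mathbb R^2$, or $X=Z$ and every $Q\in\mathcal Q$ gives $X$ a density on $\mathbb R$.
- On $\Theta^+$, $\beta_1\ne0$, and either the two expert intercepts or the two expert slopes have disjoint ranges.
- The variance $\delta_c$ is counted as rough whenever $\alpha_{c0}$ is.

**Theorem 4.** *Under these assumptions and (RC 1), the following hold.*

*(a) Condition (RC 2) holds, and (RC 3) holds at every order. Hence $\psi$ is uniformly estimable at rate $n^{-1/2}$ for every $s>0$.*

*(b) Suppose that only the gate is rough, so that $\eta=(\beta_0,\beta_1)$. Then $\mathcal I_k(\theta_0)$ decreases to a positive limit. This limit is the information for $\psi$ when the gate is an unspecified function of $(X,U)$.*

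*(c) Suppose that $X=Z$ and that $\beta_0$ and $\alpha_{10}$ are rough. Let $\kappa<1$ be the maximum of $|2\pi-1|$ under $\theta_0$, over all index and covariate values. Then*

$$
\mathcal R_-(s,L)\ge K^{-1}\kappa^{-1/s},
$$

*with $K$ independent of $s$ and $L$. In particular, the staircase has infinitely many jumps.*

Sharing a covariate between gate and expert, as in part (c), is natural. In the negative-binomial analysis of Zhao et al. (2026), *Satb2* plays both roles.

Covariates in the gate are also what makes rough composition costly. Suppose that the gate has no covariate and is the only rough coefficient. Write $\phi_1,\phi_2$ for the expert densities. Every $B_a$ is then a constant multiple of $(\phi_1-\phi_2)/p$, so $\mathcal I_k=\mathcal I_1$ for all $k$. With a covariate, the gate alone can produce large steps.

**Proposition 5.** *In (5), fix $\alpha_{10}=\alpha_{20}=0$ and $\delta_1=\delta_2=\beta_1=1$ as known. Let $\zeta=\alpha_{21}$ and $\eta=\beta_0$, and let $\theta_0$ be constant. Suppose that $U,X,Z$ are independent, that $X$ and $Z$ have densities, and that $EZ^2=1$. Let $P_0,P_1,\dots$ be the orthonormal polynomials for the law of $\pi$. Then, as $\alpha_{11}\to\alpha_{21}$ through distinct values,*

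$$
\frac1{\mathcal I_k(\theta_0)}\longrightarrow\sum_{j=0}^{k+1}P_j(1)^2 .
$$

*The limit is strictly increasing in $k$.*

The limit is the asymptotic variance of a polynomial regression of degree $k+1$ on $\pi$, extrapolated to a pure subgroup at $\pi=1$. Each step adds one degree to the extrapolation. If $\pi$ is uniform on $[0.1,0.9]$, the limits are as follows.

| Smoothness of the composition | $k$ | Limit of $1/\mathcal I_k$ |
|---|---|---|
| $s>1/4$ | 1 | 22.7 |
| $1/6<s<1/4$ | 2 | 86.0 |
| $1/8<s<1/6$ | 3 | 329.1 |

## 5. Discussion

Under our conditions, a constant subgroup-specific association can be separated from changes in composition under far weaker smoothness than two derivatives. Nothing is lost above $s=1/4$. Below it, unresolved fluctuations imitate more and more departures from the logistic form of the gate. In the setting of Theorem 4(b), that form eventually provides no information about the association.

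Several cases remain open. The upper bound assumes a continuously distributed scalar index, a Lipschitz covariate law and a known lower bound on $s$. It excludes points where the experts coincide or the rank in (RC 3) drops. At the critical exponents we determine only the limits in $L$.

When $\mathcal I_k=0$, Theorem 1 shows that the normalized risk diverges, but it does not give the rate. One example is a constant Gaussian variance with a rough intercept in the same expert. There $2\partial_{\delta_c}p=\partial^2_{\alpha_{c0}}p$, so $\mathcal I_2=0$. This agrees with the known threshold $1/4$ for variance estimation.

Finally, estimator (4) is designed to prove attainability. Its order of correction is high, and we have not studied its finite-sample performance.

## Supplementary Material

### S1. Moment bounds

There is $\varepsilon_0>0$ such that, for every multi-index $a$ and every $j$, uniformly in $w$ and $\theta\in\Theta^+$,

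$$
|\partial_\theta^a\log p|\le K_a(1+|y|)^{K_a},\qquad
\int(1+|y|)^j\sup_{\theta',\theta''}\frac{p(y\mid w;\theta')^2}{p(y\mid w;\theta'')}\,dy\le K_j. \tag{6}
$$

The supremum is over points of $\Theta^+$ within $\varepsilon_0$ of $\theta$. Integrals are sums for discrete responses.

For the first bound, $\partial^ap/p$ is a posterior average of the ratios $\partial^a(\pi_c\phi_c)/(\pi_c\phi_c)$. These ratios and $\log p$ grow at most polynomially.

For the second, a ratio of mixtures is at most the largest ratio of their components. That is at most $K\exp(K\varepsilon_0y^2)$ for Gaussian experts, and at most $K(1+y)^K\exp(K\varepsilon_0y)$ for count experts. The tails of $p$ absorb these factors when $\varepsilon_0$ is small.

These bounds justify all differentiations under the integral sign below. They also show that $\|T\|$ has uniformly bounded moments of every order.

### S2. Proof of Theorem 1

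We use moment-matching priors, as in Wang et al. (2008), and control their Fisher information to first order.

*Step 1: a least favourable direction.* Fix a Lipschitz vector function $b(u)$ whose $\psi$-coordinate is one, and Lipschitz functions $c_a(u)$ for $2\le|a|\le k$. With all scores evaluated at $\theta_0(U)$, put

$$
H=b(U)^\top S_\theta+\sum_{2\le|a|\le k}c_a(U)B_a .
$$

The infimum of $EH^2$ over these choices is $\mathcal I_k(\theta_0)$. To see this, take at each $u$ the coefficients of the ridge regression of $-S_\psi$ on the nuisance scores. They are Lipschitz in $u$ by (RC 1) and (6). As the penalty tends to zero, $E(H^2\mid U=u)$ converges boundedly to $I_k(\theta_0(u),Q_u)$.

*Step 2: the priors.* Fix $\rho\in(0,1/4)$ and $t_0>0$. Divide $[0,1]$ into $J=\lceil n/\rho\rceil$ equal cells with midpoints $v_j$. Let $\chi(u)$ be $J/\rho$ times the distance from $u$ to the nearest cell endpoint, truncated at one. Put

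$$
\mathcal E=\{0,\dots,k\}^q,\qquad A=\frac{L(\rho/J)^s}{k\sqrt q}.
$$

Monomials of degree at most $k$ are linearly independent on $\mathcal E$. Hence there are functions $\lambda_a$ on $\mathcal E$ with

$$
\sum_{e\in\mathcal E}\lambda_a(e)\,\frac{e^{a'}}{a'!}=\mathbf 1(a'=a),\qquad 0\le|a'|\le k. \tag{7}
$$

For $|t|\le t_0$, draw $e_1,\dots,e_J\in\mathcal E$ independently with probabilities

$$
\varpi_{t,j}(e)=\frac1{|\mathcal E|}+\frac t{\sqrt n}\sum_{2\le|a|\le k}c_a(v_j)A^{-|a|}\lambda_a(e).
$$

These sum to one by (7). The perturbation is absent if $k=1$. It is $o(1)$ if $ks<1/2$, and it is $O(L^{-k})+o(1)$ if $ks=1/2$. Thus $\varpi_{t,j}\ge1/(2|\mathcal E|)$ for large $n$, provided that $L$ is large enough in the last case.

On cell $j$, set

$$
\theta(u)=\theta_0(u)+tn^{-1/2}b(u)+(0,0,A\chi(u)e_j).
$$

The last term changes between $u$ and $v$ by at most

$$
Ak\sqrt q\,\min(1,J|u-v|/\rho)\le L|u-v|^s.
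$$

Since $A\to0$, every realization belongs to $\mathcal F(s,L)$ and is within $\varepsilon$ of $\theta_0$ for large $n$. Its target is $\psi=\psi_0+t/\sqrt n$.

*Step 3: information about $t$.* Condition on all the $(U_i,W_i)$ and integrate out the $e_j$. The cells are then independent. Suppose that cell $j$ contains $N$ observations, and write

$$
F_t(v)=\prod_{i\in\text{cell }j}p\big(y_i\mid W_i;\ \theta_0(U_i)+tn^{-1/2}b(U_i)+(0,0,\chi(U_i)v)\big).
$$

Their joint density is $\bar F_t=\sum_e\varpi_{t,j}(e)F_t(Ae)$. Taylor's formula in $v$ and (7) give

$$
\sqrt n\,\partial_t\bar F_t=\sum_e\varpi_{t,j}(e)\sqrt n\,\partial_tF_t(Ae)+\sum_{2\le|a|\le k}c_a(v_j)\,\partial_v^aF_t(0)+\mathrm{rem}, \tag{8}
$$

where

$$
|\mathrm{rem}|\le KA\max_{|a|=k+1}\ \sup_{v\in[0,kA]^q}|\partial_v^aF_t(v)|.
$$

Also, $\bar F_t\ge F_t(0)/(2|\mathcal E|)$. By the product rule and (6), the Fisher information of the cell is therefore at most $K^N/n$ for large $n$. Here $K$ does not depend on $\rho$, $t_0$ or $L$.

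Empty cells contribute nothing. The other cells are of three kinds.

- **One observation, with $\chi(U_i)=1$.** By (8) and dominated convergence, $n$ times the information converges boundedly to $E(H^2\mid U_i,W_i)$, uniformly in $t$. The expected total from these cells is at most $EH^2+o(1)$.
- **One observation, with $\chi(U_i)<1$.** The set $\{\chi<1\}$ has length $2\rho$, so the expected total is at most $K\rho$.
- **Two or more observations.** The expected total is at most
$$
\frac Jn\sum_{N\ge2}\frac{(Kn\|f\|_\infty/J)^N}{N!}\le K\rho .
$$

The law of the $(U_i,W_i)$ does not depend on $t$. The information in the whole sample is thus at most $EH^2+K\rho+o(1)$, uniformly in $t$.

*Step 4: conclusion.* The van Trees inequality (Gill and Levit, 1995) states that the quadratic Bayes risk for $t$ is at least the inverse of the sum of the average Fisher information and the information of the prior. Take a squared-cosine prior density on $[-t_0,t_0]$. Its information is less than $10/t_0^2$, so

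$$
\mathcal R_-(s,L)\ge\big(EH^2+K\rho+10/t_0^2\big)^{-1}.
$$

If $ks=1/2$, first let $L\to\infty$. Then let $\rho\to0$ and $t_0\to\infty$, and apply Step 1. ∎

### S3. Proofs of Theorems 2 and 3

**Lemma 1.** *Under the conditions of Theorem 2, $\Psi$ and $\omega$ are well defined on a neighbourhood of $\mathcal K$. After shrinking that neighbourhood, they extend to $\mathbb H$ so that $\Psi$ and its derivatives up to order $r+1$ are bounded, and $\omega$ is Lipschitz and bounded above and away from zero. The following hold uniformly over $(\theta,Q)\in\Theta\times\mathcal Q$.*

*(i) At $\tau=\tau(\theta,Q)$, we have $\omega(\tau)=I_k(\theta,Q)$ and $\operatorname{var}_{\theta,Q}\{D\Psi(\tau)[T]\}=1/I_k(\theta,Q)$.*

*(ii) Let $\Gamma$ be a distribution on $\{\eta':|\eta'-\eta|\le\Delta,\ (\xi,\eta')\in\Theta\}$, and let $\tau'=\int\tau((\xi,\eta'),Q)\,d\Gamma(\eta')$. Then $|\Psi(\tau')-\psi|\le K\Delta^{k+1}$.*

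*Proof.* By (6), $E_\theta(T\mid W=w)$ is continuous in $(\theta,w)$. Hence $\mathcal K$ is compact.

At $\tau=\tau(\theta,Q)$, condition (RC 2) makes $\theta$ the unique maximizer of $\tau_1$. The Hessian there is nonsingular, because $S_\theta$ is a subvector of $G$. Differentiating $E_\theta G(W,Y;\theta)=0$ gives $E\,\partial_\theta G=-E\,GS_\theta^\top$. Thus $(\xi,0)$ solves (2), and the Jacobian of (2) in $(\xi,c)$ at that point is $-\Sigma$.

The implicit function theorem and compactness now give the stated smoothness near $\mathcal K$. They also give a ball of fixed radius about $(\tilde\xi,0)$ on which the left side of (2) is uniformly bi-Lipschitz and has exactly one zero. A smooth cutoff built from finitely many balls in $\mathbb H$ provides the extensions.

(i) The value of $\omega$ follows from its definition. Differentiating (2) in the direction $T-\tau$ gives

$$
\Sigma\begin{pmatrix}d\xi\\ dc\end{pmatrix}=G-E(GS_\eta^\top)\,d\tilde\eta .
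$$

Since $S_\eta$ is part of $B$, the $\xi$-rows of $\Sigma^{-1}E(GS_\eta^\top)$ vanish. Hence $d\psi=(\Sigma^{-1}G)_1$, which has variance $(\Sigma^{-1})_{11}=1/I_k$.

(ii) Since $\Psi$ is bounded, we may assume that $\Delta$ is small. We have $\|\tau'-\tau(\theta,Q)\|\le K\Delta$, so $|\tilde\theta(\tau')-\theta|\le K\Delta$. Expand the density in $\eta'$ about $\tilde\eta=\tilde\eta(\tau')$ to order $k$, and use (RC 3). This gives a vector $c^\circ=O(\Delta)$, independent of $(w,y)$, such that

$$
\int p(y\mid w;\xi,\eta')\,d\Gamma(\eta')=p(y\mid w;\xi,\tilde\eta)\{1+B(w,y;\xi,\tilde\eta)^\top c^\circ\}+\mathrm{rem}.
$$

By (6), the integral of the remainder against $G(w,y;\xi,\tilde\eta)$ is $O(\Delta^{k+1})$. Moreover, $\tau_3'=\Sigma(\cdot,Q)$ for every $\Gamma$, because the third entry of $T$ involves only $W$. Therefore $(\xi,c^\circ)$ satisfies (2) at $\tau'$ up to an error $O(\Delta^{k+1})$. The bi-Lipschitz property places the exact solution within $O(\Delta^{k+1})$ of this point. ∎

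**Proof of Theorem 2.** All bounds below are uniform over $\mathcal F(s,L)$, with constants that are uniform for bounded $L$. Let $h\sim m/n$ be the bin width.

Let $\mathcal G$ be generated by the pilot sample and the bin memberships of the other observations. Given $\mathcal G$, these observations are independent, and those in the same bin are identically distributed. Put

$$
\bar\tau_b=E(T\mid U\in\text{bin }b),\qquad e_b=\|\hat\tau_b-\bar\tau_b\|,\qquad I_b=I_k(\theta(u_b),Q_{u_b}).
$$

*Step 1: pilot error.* Except with exponentially small probability, each pilot average contains at least a constant multiple of $n^{1/4}$ observations. The Marcinkiewicz–Zygmund inequality in Hilbert space and $s\ge1/(2k+2)$ give, for every $j$,

$$
\max_b\,(Ee_b^j)^{1/j}\le K_j(n^{-1/8}+n^{-s/4})\le K_j\,n^{-1/(8k+8)}. \tag{9}
$$

*Step 2: the denominator.* The discarded bins contain at most $rn/m\le n/4$ observations in total. So $D_n/n$ lies between two positive constants for large $n$. By Lemma 1(i), $\omega(\hat\tau_b)=I_b+O(e_b+h^s)$. Consequently,

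$$
D_n/n=\mathcal I_k(\theta)+O(1/m)+o(1). \tag{10}
$$

Here and in (12), random $o(1)$ terms tend to zero in every moment.

*Step 3: bias.* Let $\Psi_b$ be the Taylor polynomial of $\Psi$ at $\hat\tau_b$, of degree $r$. Write $T_i-\hat\tau_b=(T_i-\bar\tau_b)+(\bar\tau_b-\hat\tau_b)$ in (3) and expand. This gives

$$
\hat\psi_b=\Psi_b(\bar\tau_b)+\sum_{j=1}^r\frac1{j!}\operatorname{ave}\,D^j\Psi_b(\bar\tau_b)[T_{i_1}-\bar\tau_b,\dots,T_{i_j}-\bar\tau_b]. \tag{11}
$$

The conditional mean is $\Psi_b(\bar\tau_b)=\Psi(\bar\tau_b)+O(e_b^{r+1})$.

Replacing $\zeta(u)$ and $Q_u$ by their values at $u_b$ changes $\bar\tau_b$ by $O(h)$. Lemma 1(ii), with $\Delta=Mh+Lh^s$, then yields

$$
|E(\hat\psi_b\mid\mathcal G)-\psi|\le K\{h+(Lh^s)^{k+1}+e_b^{r+1}\}.
$$

The weight of bin $b$ in (4) is at most $KN_b/n$, and $N_b$ is independent of $e_b$. Since $(r+1)/(8k+8)>1/2$, Jensen's inequality and (9) give

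$$
nE\{E(\hat\psi\mid\mathcal G)-\psi\}^2\le KL^{2k+2}\,n\,(m/n)^{2(k+1)s}+o(1).
$$

*Step 4: variance.* The terms in the sum in (11) are conditionally uncorrelated. The $j$th is a completely degenerate U-statistic, with conditional variance at most $K(1+e_b)^{2r}N_b^{-j}$.

For the linear term, $D\Psi_b(\bar\tau_b)=D\Psi(\bar\tau_b)+O(e_b^r)$. The mean and covariance operator of $T$ in the bin are within $O(h^s)$ of those at $u_b$. Lemma 1(i) therefore gives

$$
N_b\operatorname{var}(\hat\psi_b\mid\mathcal G)=1/I_b+O\{(1+e_b)^{2r}(e_b+h^s+N_b^{-1})\}.
$$

There are at most $n/m$ bins, so

$$
\frac1n\sum_bN_b^2\,\omega(\hat\tau_b)^2\operatorname{var}(\hat\psi_b\mid\mathcal G)=\mathcal I_k(\theta)+O(1/m)+o(1). \tag{12}
$$

*Step 5: conclusion.* Combining (10), (12) and the bias bound, we obtain

$$
\big|nE(\hat\psi-\psi)^2-1/\mathcal I_k(\theta)\big|\le K/m+KL^{2k+2}\,n\,(m/n)^{2(k+1)s}+o(1).
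$$

In case (a), the right side tends to zero. In case (b), it equals $K/m+KL^{2k+2}m+o(1)$, which is at most $KL^{k+1}+o(1)$.

In case (a), the bias and the terms of (11) with $j\ge2$ contribute $o_p(n^{-1/2})$ to $\hat\psi$. The rest is a conditionally independent, centred sum. By (6) and (9), its fourth-moment Lyapunov ratio is $O_p(1/n)$. Lyapunov's theorem, (10) and (12) give the normal limit along every sequence in $\mathcal F(s,L)$, and hence uniformly. ∎

**Proof of Theorem 3.** Under (RC 3), $\mathcal I_k$ is continuous in the supremum norm. Theorems 1 and 2(a) give the first assertion.

Now let $s=1/(2k+2)$. The limit as $L\to0$ follows from Theorems 1 and 2(b) at order $k$. The limit as $L\to\infty$ follows from Theorems 1 and 2(a) at order $k+1$. ∎

### S4. Proofs of Theorem 4 and Proposition 5

Put $\pi_1=\pi$ and $\pi_2=1-\pi$. Let $\pi_c^{(j)}$ be the $j$th derivative in $\beta_0$, and let $\phi_c^{(l)}$ be the $l$th derivative of expert $c$ in its mean. By induction, for $j\ge1$,

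$$
\pi^{(j)}=\pi(1-\pi)\times\{\text{a polynomial in }\pi\text{ of degree exactly }j-1\}. \tag{13}
$$

**Proof of Theorem 4(a).** The two expert densities are distinct for almost every $w$. A finite Gaussian mixture determines its components and their weights up to order (Teicher, 1963). If two parameter values give the same law, one of the two matchings of components therefore holds on a set of covariates of positive Lebesgue measure. The means and logits are affine, so that matching holds identically. The disjoint ranges exclude the swapped matching, which proves (RC 2).

For (RC 3), note that $\partial_{\delta_c}\phi_c=\phi_c^{(2)}/2$, and that a derivative of $p$ involving both experts vanishes. Every nonzero derivative of $p$ is thus a constant multiple, independent of $\theta$, of one of the functions

$$
X^i\pi^{(j)}(\phi_1-\phi_2)\quad(j\ge1),\qquad X^iZ^{i'}\pi_c^{(j)}\phi_c^{(l)}\quad(j\ge0,\ l\ge1). \tag{14}
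$$

When $X=Z$, we merge the powers of $X$ and $Z$.

The distinct functions in (14) are linearly independent under every $Q\in\mathcal Q$. Indeed, for almost every $w$, the $\phi_c^{(l)}$ with $c=1,2$ and $l\ge0$ are linearly independent in $y$. They are polynomials of distinct degrees multiplied by two distinct Gaussian densities. A linear relation therefore splits into relations

$$
\sum_jg_j(w)\pi_c^{(j)}=0
$$

with polynomial coefficients $g_j$. By analyticity, these hold identically. Since $\beta_1\ne0$, the function $\pi_c^{(j)}$ has poles of order $j+1$ at infinitely many complex values of $X$, the same values for each $j$. The coefficient with the largest $j$ must vanish at all of them, so it is zero. By induction, every $g_j$ is zero.

The first derivatives of $p$ give distinct members of (14). The only higher derivative proportional to one of them, apart from zero, is $\partial^2_{\alpha_{c0}}p=2\partial_{\delta_c}p$. By assumption, this arises among the $B_a$ only when $\delta_c$ is rough. Form $B$ by keeping one $B_a$ for each member of (14) that occurs, preferring first derivatives. Then (RC 3) holds.

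**Proof of Theorem 4(b).** Fix $u$ and put $\Lambda=(\phi_1-\phi_2)/p$. The square-integrable functions $g(X)\Lambda$ form a closed subspace $\mathcal T$. It is the tangent space of an unspecified gate, and it contains every $B_a$. The function $\pi$ is strictly monotone in $X$ and bounded away from zero and one. By (13) and the Weierstrass theorem, the $B_a$ span a dense subspace of $\mathcal T$.

Hence $I_k$ decreases to the squared distance from $S_\psi$ to the closed space $\operatorname{span}(S_\zeta)+\mathcal T$. If that distance were zero, comparing the coefficients of $\phi_1^{(1)}$ would show that $Z$ is almost surely constant. So the distance is positive. Integrating over $u$ proves the claim.

**Proof of Theorem 4(c).** Put $S=\pi\phi_1^{(1)}/p$. Then $S_\psi=XS$ and $E(S^2\mid W)\le1/\delta_1$. By (13), the scores

$$
\partial_{\beta_0}^j\partial_{\alpha_{10}}p/p=(\pi^{(j)}/\pi)\,S,\qquad 0\le j\le k-1,
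$$

span all products $g(\pi)S$ with $g$ a polynomial of degree less than $k$. Now

$$
X=\{2\operatorname{artanh}(2\pi-1)-\beta_0\}/\beta_1 .
$$

Truncating the power series of $\operatorname{artanh}$ gives such a polynomial with

$$
|X-g(\pi)|\le\frac{2\kappa^k}{(1-\kappa)|\beta_1|}.
$$

Therefore $\mathcal I_k(\theta_0)\le K\kappa^{2k}$. Apply Theorem 1 with $k=\max\{1,\lceil1/(2s)\rceil-1\}$, which satisfies $2k\ge1/s-2$. This gives the stated bound.

By part (a), each $\mathcal I_k(\theta_0)$ is positive. Since the sequence tends to zero, it decreases strictly infinitely often. ∎

**Proof of Proposition 5.** Let $d=\alpha_{11}-\alpha_{21}$ and $\epsilon=Y-\alpha_{21}Z$. Dividing the $B_j$ by $d$ does not change their span. As $d\to0$,

$$
S_\psi\to\pi Z\epsilon,\qquad S_\zeta\to(1-\pi)Z\epsilon,\qquad B_j/d\to\pi^{(j)}Z\epsilon .
$$

By (6) and independence, their Gram matrix converges to that of $\pi,\ 1-\pi,\ \pi^{(1)},\dots,\pi^{(k)}$.

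By (13), these functions form a basis of the polynomials in $\pi$ of degree at most $k+1$, so the limiting matrix is nonsingular. All but the first of them span the polynomials that vanish at $\pi=1$. Hence

$$
\mathcal I_k\to\min\{Eg(\pi)^2:\ \deg g\le k+1,\ g(1)=1\}=\Big\{\sum_{j=0}^{k+1}P_j(1)^2\Big\}^{-1},
$$

where the equality follows from the Cauchy–Schwarz inequality. The zeros of $P_j$ lie in the convex hull of the support of $\pi$, which excludes $1$. So $P_j(1)\ne0$ for every $j$. ∎
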